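# Swimming to Nash: Convergent Improving Dynamics for Generic Games with at Least Three Strategies per Player

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a game dynamics *improving* if, at every mixed profile, each player who is best responding stays put, and each other player moves in a direction that strictly raises her payoff against the current strategies of the rest. We prove that almost every finite game with at least three strategies per player has a smooth, time-independent improving dynamics under which *every* trajectory converges to a Nash equilibrium. Given an absolutely continuous prior, any one equilibrium can be made the limit with probability arbitrarily close to one. Three cannot be lowered to two: in an open set of four-player, two-strategy games, no improving dynamics converges to equilibrium from every start. The dynamics we construct depend on the payoffs of all players, and we claim neither Lyapunov stability nor efficient computability. The proof uses payoff ties to deform a flow without violating any player's incentives.

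**Keywords:** Game Dynamics · Nash Equilibria · Sink Equilibria.

## 1 Introduction

Since Shapley's example [20], it has been known that players who keep improving their strategies may cycle forever. The standard dynamics all fail to reach equilibrium in some games [11, 18]. This experience led Papadimitriou and Piliouras [15] to take the limit behavior of natural dynamics as the meaning of a game. Hakim, Milionis, Papadimitriou and Piliouras [8] made the proposal computational: they treat a game as a map from priors to distributions over sink equilibria.

The first question asked in [8] is whether each game has some dynamics that converges to its Nash equilibria. The answer depends on what is required. If the equilibria must form the entire chain recurrent set, there is a degenerate game with no such dynamics [13]. If each trajectory need only converge, and any motion is allowed, the answer is trivially yes: fix an equilibrium $x^*$, and move straight towards it at a rate proportional to the distance from the equilibrium set. But that rule makes players act against their own interests. Restoring incentives gives the following question.

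> *Question A: Does a typical game have a dynamics in which players only ever improve, and which converges to a Nash equilibrium from every starting point?*

The view of a game as a map from priors to limits suggests a second.

> *Question B: How far does the requirement that players improve determine the limit?*

### Our contributions

- We answer Question A affirmatively for almost every game with at least three strategies per player, and any number of players (Theorem 1). The dynamics is a single smooth vector field, without memory, clock or noise. No initial profile is excluded, including those on the boundary. The genericity conditions are explicit, and Shapley's game satisfies them.
- In the same games, for any absolutely continuous prior, any chosen equilibrium can be made the limit with probability at least $1-\epsilon$ (Theorem 2). This holds even for an equilibrium that is not supported in a sink equilibrium.
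- We give an open set of $2\times2\times2\times2$ games in which every improving dynamics keeps an open set of initial profiles away from all equilibria (Theorem 3).

### Related work

**Impossibility results.** Hart and Mas-Colell [10] rule out Nash convergence for uncoupled dynamics. An example of Hofbauer and Swinkels (see [11]) does so for one-population adjustment dynamics that depend continuously on the payoffs. Both concern one rule applied to a family of games, whereas our dynamics is built for the game at hand. Biggar, Papadimitriou and Piliouras [3] study the complexity of Nash-convergent dynamics, and conjecture that locally tractable ones cannot exist for all games unless P = PPAD. Our results are consistent with that conjecture.

**Possibility results.** Improving dynamics are a strict form of the myopic adjustment dynamics of Swinkels [22]. Which equilibria they can make *locally* stable is related to the fixed point index [6, 7]. The closest global result we know is that of Yongacoglu, Arslan, Pavel and Yüksel [24]: in every game, each profile is joined to an equilibrium by a path on which best responders do not move. The other players may lower their payoffs, and the path is chosen separately for each start. A vector field must fit all the paths together continuously, and control theory shows that this can be a real obstacle [5].

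**Sink equilibria.** Every attractor of the replicator dynamics contains a sink equilibrium [4], although the two notions do not coincide [1, 2]. Tie edges of the response graph are the main algorithmic difficulty in [8]. Here ties, taken in mixed strategies, are the main tool.

**Techniques.** We use the orbit theorem of geometric control [14, 21]; Schofield [19] used accessibility arguments of this kind to study cycles in voting. Intercepting all trajectories by disjoint flow boxes goes back to Wilson [23]. Pushing an unwanted set to infinity is a standard device on open manifolds [16], and the first step of Lemma 4 resembles the straightening of vector fields in [17]. The new point is that these operations can be performed while every player keeps improving.

## 2 Preliminaries

A game $G$ has $p\ge2$ players, finite strategy sets $S_i$, and multilinear utilities $u_i$. By dropping one coordinate, we regard the simplex $X_i$ of mixed strategies as a full-dimensional subset of $\mathbb R^{d_i}$, where $d_i=|S_i|-1$. Put $X=\prod_iX_i\subset\mathbb R^d$. The probability of strategy $a$ is $x_{ia}$, and $V_{ia}$ is its rate of change under a vector field $V$. *Smooth* means $C^\infty$, with a smooth extension to an open subset of $\mathbb R^d$.

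Let $g_i(x)\in\mathbb R^{d_i}$ be the gradient of $u_i$ in $x_i$, and let $g=(g_1,\dots,g_p)$. The vector $g_i$ is independent of $x_i$ and affine in each other block. The *regret* of player $i$ is $\max_a u_i(a,x_{-i})-u_i(x)$, and she is *satisfied* if it is zero. A completely mixed player is satisfied exactly when $g_i=0$. The set of Nash equilibria is $\mathcal N$.

**Definition 1. Improving dynamics:** A smooth vector field $V$ on $X$ that leaves $X$ forward invariant, such that $V_i(x)=0$ whenever $i$ is satisfied at $x$, and $g_i(x)\cdot V_i(x)>0$ otherwise.

*Justification.* This implies both *positive correlation* and *Nash stationarity*, the usual incentive axioms for game dynamics [18]. In particular, the rest points are exactly the Nash equilibria.

A *restriction* of $G$ is the game among a nonempty set of players obtained by fixing the others at pure strategies; $G$ itself counts as one. In a two-player game we can write $g_1(y)=a_1+A_1y$ and $g_2(x)=a_2+A_2^{\top}x$. If $0$ denotes the dropped strategy, the *interaction matrices* are
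$$(A_i)_{kl}=u_i(k,l)-u_i(k,0)-u_i(0,l)+u_i(0,0).$$

**Definition 2. Nondegenerate game:** A game with the following properties.

- **(N1)** Every restriction has finitely many Nash equilibria.
- **(N2)** In every two-player restriction, $A_1$ and $A_2$ have rank at least two and are not proportional.
- **(N3)** There is no player $i$ and non-pure $x_{-i}$ such that, for all $x_i$, every player $j\ne i$ is indifferent among the strategies in the support of $x_j$.

**Lemma 1.** *If $|S_i|\ge3$ for all $i$, then Lebesgue-almost every game is nondegenerate.*

*Proof.* Almost every game of a given size has finitely many equilibria [9], which gives (N1). Since all $d_i\ge2$, condition (N2) fails only on a proper algebraic set.

For (N3), fix $i$ and the supports of the other players, so that $x_{-i}$ ranges over a set of dimension $m\ge1$. For each such $x_{-i}$, the indifferences are $m|S_i|$ independent linear equations in the payoffs. As $m|S_i|>m$, the games that satisfy them for some $x_{-i}$ form a semialgebraic set of positive codimension. ∎

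It is convenient to work with fields that are undefined on a closed set $Z\subset X$. A smooth field $W$ on $M=X\setminus Z$ is **admissible** if $W_i=0$ for each satisfied player, while each unsatisfied player has $g_i\cdot W_i>0$ and has $W_{ia}>0$ whenever $x_{ia}=0$. Pointwise convex combinations of admissible fields are admissible.

An admissible field lies in the tangent cone of $X$. Thus each point of $M$ has a forward trajectory in $M$, defined on a maximal interval $[0,t^+)$. All trajectories below are forward trajectories. A trajectory *tends to $Z$* if its distance from $Z$ tends to zero as $t\to t^+$. This is automatic if $t^+<\infty$.

**Lemma 2.**

*(a) There is an admissible field on $X$.*

*(b) Along a trajectory of an admissible field, a completely mixed player stays completely mixed. A player who never becomes completely mixed is satisfied and motionless throughout.*

*(c) If $W$ is admissible on $X\setminus Z$ and $Z\subset\mathcal N$, there is a smooth $\rho>0$ on $X\setminus Z$ such that $\rho W$, extended by zero, is admissible on $X$. It has the same forward orbits as $W$ outside $Z$.*

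*Proof.* (a) We use a smooth variant of the Brown–von Neumann–Nash dynamics. Let $e_{ia}=u_i(a,x_{-i})-u_i(x)$, let $v_a$ be the vertex of $X_i$ for $a$, and let $b_i$ be the barycenter. Let $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ otherwise. Put
$$V_i=\sum_a\psi(e_{ia})\big(v_a-x_i+c\,e_{ia}(b_i-x_i)\big).$$
Then $g_i\cdot V_i=\sum_a\psi(e_{ia})e_{ia}\,(1+c\,g_i\cdot(b_i-x_i))$, and $V$ is admissible for small $c>0$.

(b) We have $W_{ia}\ge0$ where $x_{ia}=0$, so locally $W_{ia}\ge-Lx_{ia}$ for some $L$. Positive coordinates therefore stay positive. If a player is ever unsatisfied, all her zero coordinates immediately become positive.

(c) Take a locally finite partition of unity $(\psi_k)$ with compact supports disjoint from $Z$. Put $\rho=\sum_k c_k\psi_k$, where $c_k>0$ is so small that $c_k\psi_kW$ has $C^k$ norm below $2^{-k}$. A positive continuous factor only reparametrizes trajectories. ∎

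## 3 A Construction of Convergent Improving Dynamics

This section proves the two positive results.

**Theorem 1.** *Every nondegenerate game has an improving dynamics under which the trajectory of every point of $X$ converges to a Nash equilibrium. In particular, this holds for almost every game with at least three strategies per player.*

**Theorem 2.** *Let $G$ be nondegenerate, let $x^*\in\mathcal N$, let $\mu$ be an absolutely continuous prior on $X$, and let $\epsilon>0$. The dynamics in Theorem 1 can be chosen so that the limit is $x^*$ with $\mu$-probability at least $1-\epsilon$.*

### 3.1 Outline of the Construction

1. Start with an admissible field, which may cycle or be chaotic. Choose disjoint flow boxes that intercept its interior trajectories.
2. A player with at least three strategies can move without changing her payoff. Such tie moves connect all interior profiles outside a set of codimension two.
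3. Shearing the space along tie directions does not affect the players' rates of improvement. This lets us carry a marked point to any other by a change of coordinates that keeps the field admissible.
4. Cut the boxes into small pieces, squeeze each piece nearly to a point, and carry it towards an equilibrium. Repeat at smaller and smaller scales. In the limit, every intercepted trajectory ends at an equilibrium.
5. Treat the boundary by induction over the faces of $X$, and rescale time to make the field smooth at the equilibria.

### 3.2 Definitions

In Sections 3.2 and 3.3, $G$ is any game with at least two players that satisfies (N2). The set $Z\subset X$ is nonempty and closed, and $W$ is admissible on $M=X\setminus Z$. Put
$$M^\circ=\{x\in M\cap\operatorname{int}X: g_i(x)\ne0\text{ for all }i\},\qquad M_\delta=\{x\in M:\operatorname{dist}(x,Z)<\delta\}.$$

**Definition 3. Improving vector:** A vector $v$ is *improving at $x$* if $g_i(x)\cdot v_i>0$ for all $i$. This condition is open in $(x,v)$ and convex in $v$. On $M^\circ$, admissibility means exactly that $W(x)$ is improving at $x$.

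**Definition 4. Tie field:** A field $w$ whose block $i$ is $Jg_i$, for a skew-symmetric matrix $J$, and whose other blocks vanish. It satisfies $g_j\cdot w_j=0$ for all $j$. Since $w$ is independent of $x_i$, its flow is $\phi_s(x)=x+sw(x)$. Where $g_i\ne0$, the tie fields of player $i$ span $g_i^\perp$.

**Definition 5. Box:** A subset of $M^\circ$ that is the cube $[-1,1]\times[-1,1]^{d-1}$ in coordinates $(\tau,y)$, defined on a neighborhood of it, in which $W$ is a positive multiple of $\partial_\tau$. Its *fibers* are the segments $[-1,1]\times\{y\}$.

**Definition 6. System:** A family of pairwise disjoint boxes that is locally finite in $M$. A trajectory *crosses* the system if it contains a whole fiber. A system $\mathcal B'$ *refines* $\mathcal B$ if each box of $\mathcal B'$ lies in a box of $\mathcal B$, and each fiber of $\mathcal B$ contains a fiber of $\mathcal B'$.

For a diffeomorphism $\Phi$, the field $\Phi_*W$ has the value $d\Phi(x)W(x)$ at $\Phi(x)$. If $\Phi$ has compact support in $M^\circ$, it carries systems for $W$ to systems for $\Phi_*W$.

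### 3.3 Correctness in the Interior

#### Connectivity by Ties

We use the analytic **orbit theorem** [14, 21]; see also [12]. Consider a family of real-analytic vector fields on an open set $U$. The *orbit* of a point is the set reachable by following finitely many of their flows, forward or backward, inside $U$. Each orbit is an immersed submanifold. Its tangent space at each of its points $x$ is the span $L(x)$ of the values at $x$ of the fields and their iterated Lie brackets. We apply this to the tie fields.

**Lemma 3.** *Outside an algebraic set of dimension at most $d-2$, all $g_i$ are nonzero and $L(x)=\mathbb R^d$.*

*Proof.* For any pair of players, the interaction matrices are polynomials in the remaining blocks. The conditions in (N2) hold at pure values of those blocks, so they hold at an open dense set of values.

Suppose $\{g_i=0\}$ has dimension at least $d-1$. Then, in the space of $x_{-i}$, it contains a piece of hypersurface whose normal has a nonzero component in some block $j$. For an open set of values of the remaining blocks, the affine map $x_j\mapsto g_i$ vanishes on a piece of hypersurface. Its linear part then has rank at most one, a contradiction.

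*Claim: no piece $\Sigma$ of smooth hypersurface is tangent to all tie fields.*

Suppose otherwise. Shrinking $\Sigma$, we may assume that all $g_i\ne0$ on it. Its normal then has the form $(\lambda_1g_1,\dots,\lambda_pg_p)$, and we may assume $\lambda_1\ne0$ throughout. The projection of $\Sigma$ to blocks $3,\dots,p$ is open. Fixing these blocks generically reduces the claim to two players satisfying (N2). Write their profile as $(x,y)$.

If $\lambda_2\equiv0$, then $\Sigma$ is locally a cylinder over a hypersurface in $x$. This makes the direction of $g_1(y)$ locally constant, contradicting $\operatorname{rank}A_1\ge2$. So we may assume $\lambda_1\lambda_2\ne0$. The sections of $\Sigma$ at fixed $y$ are pieces of hyperplanes normal to $g_1(y)$, and those at fixed $x$ are pieces of hyperplanes normal to $g_2(x)$. Locally, for a smooth function $h$,
$$\Sigma=\{g_1(y)\cdot x+h(y)=0\}.$$

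We show that some nonzero bi-affine function $F$ vanishes on a piece of $\Sigma$. The vectors $Jg_1(y)$ span $\mathbb R^{d_1}$ as $J$ and $y$ vary, and likewise for player 2. Hence for some skew-symmetric $J,J'$, the bi-affine function
$$F_0(x,y)=(Jg_1(y))^\top A_2\,J'g_2(x)$$
is nonzero. If it vanishes on $\Sigma$, take $F=F_0$.

Otherwise, shrink $\Sigma$ so that $F_0\ne0$ on it. Fix $(x,y)\in\Sigma$ and let $v=Jg_1(y)$. For small $t$, the point $(x+tv,y)$ lies in $\Sigma$. The vectors $g_2(x+tv)=g_2(x)+tA_2^\top v$ are pairwise independent, because $J'g_2(x)$ is orthogonal to $g_2(x)$ but not to $A_2^\top v$. On the section at $x+tv$, the function $h(y')=-g_1(y')\cdot(x+tv)$ is affine. So the Hessian form of $h$ at $y$ vanishes on infinitely many hyperplanes, and is zero. Thus $h$ is locally affine, and we take $F=g_1(y)\cdot x+h(y)$.

For an open set of $y$, the vector $\nabla_xF$ is parallel to $g_1(y)$. Homogenizing gives linear maps $P,R$ with $Pz\wedge Rz\equiv0$ and $\operatorname{rank}R\ge2$. Comparing $z$, $z'$ and $z+z'$, for independent $Rz,Rz'$, shows that $P$ is a constant multiple of $R$. So $\nabla_xF=c_1g_1$. Here $c_1\ne0$, since otherwise $F$ would depend only on $y$ and vanish for an open set of $y$. Symmetrically, $\nabla_yF=c_2g_2$ with $c_2\ne0$. Mixed derivatives give $c_1A_1=c_2A_2$, contradicting (N2). This proves the claim.

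If $\dim L<d$ everywhere, then near a point of maximal rank the Frobenius theorem gives a first integral with nonzero differential. Its level sets contradict the claim. So $\{\dim L<d\}$ is a proper algebraic set, and by the orbit theorem it is invariant under the tie flows. If it had dimension $d-1$, it would be a smooth hypersurface near some point, again contradicting the claim. ∎

Let $\Omega$ be $\operatorname{int}X$ with this algebraic set removed. Because its codimension is at least two, $\Omega\cap U$ is connected and dense in $U$ for every connected open $U\subset\operatorname{int}X$.

#### Sliding a Point

**Lemma 4.** *Let $U\subset\Omega\setminus Z$ be connected and open, and let $q,q'\in U$. There is a diffeomorphism $T$ with compact support in $U$ such that $T(q)=q'$ and $T_*W$ is admissible. Its support can have arbitrarily small volume.*

*Proof.* All orbits in $U$ are open, so $U$ is a single orbit. By composition, it suffices to treat the case in which $q$ is joined to $q'$ by one nontrivial segment $\gamma\subset U$ of the flow $\phi_s$ of a tie field $w$.

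The vector $g(x)$ is improving at each $x\in\gamma$. So for some $\sigma>0$, the open set
$$\mathcal O=\{(x,v): d\phi_s(x)v\text{ is improving at }\phi_s(x)\text{ for all }s\in[0,\sigma]\}$$
contains $(x,g(x))$ for every $x\in\gamma$. The number $\sigma$ does not depend on $W$. We may therefore subdivide $\gamma$ and assume that $q'=\phi_{s_0}(q)$ with $0<s_0\le\sigma$.

*Step 1: make the field equal to $g$ on $\gamma$.* Let $P$ be the orthogonal projection onto the line containing $\gamma$, and put $\theta(x)=g(Px)\cdot(x-Px)$. Since $g\cdot w=0$, on $\gamma$ we have $\theta=0$ and $d\theta(v)=g\cdot v$. Thus $d\theta(W)$ and $d\theta(g)$ are positive on a neighborhood of $\gamma$ in $U$.

Take a cutoff $\chi$ with values in $[0,1]$, compactly supported in this neighborhood and equal to $1$ on $\gamma$. Define
$$R=\chi\,\frac{g-W}{d\theta(W)},\qquad T_1(x)=x+\epsilon\tanh\!\big(\theta(x)/\epsilon\big)R(x).$$
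With $t=\operatorname{sech}^2(\theta/\epsilon)\in(0,1]$, we have $dT_1=I+t\,R\otimes d\theta+O(\epsilon)$. Therefore, uniformly on the support of $\chi$,
$$\det dT_1=1-t\chi+t\chi\frac{d\theta(g)}{d\theta(W)}+O(\epsilon),\qquad dT_1\,W=(1-t\chi)W+t\chi\,g+O(\epsilon).$$

For small $\epsilon$ the determinant is positive. Then $T_1$ is a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism. Convex combinations of $W$ and $g$ are improving with a uniform margin on the support of $\chi$, and $T_1(x)=x+O(\epsilon)$. So $W_1=(T_1)_*W$ is admissible for small $\epsilon$. On $\gamma$ the error terms vanish and $t=\chi=1$. Hence $T_1$ fixes $\gamma$ pointwise and $W_1=g$ there.

*Step 2: shear along the tie.* Take a cutoff $\psi$ with values in $[0,1]$, equal to $1$ on $\gamma$, and supported in $U$ so close to $\gamma$ that $(x,W_1(x))\in\mathcal O$ on its support. Let $T_2$ be the time-$s_0$ map of $\psi w$. Then $T_2(q)=q'$, and $T_2(x)=\phi_{s(x)}(x)$ for a smooth function $s$ with values in $[0,\sigma]$. Consequently
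$$dT_2(x)W_1=d\phi_{s(x)}(x)W_1+ds(W_1)\,w(T_2x).$$
On the support of $\psi$, the first term is improving at $T_2x$. The second may be very large, but it is a tie direction and contributes zero to every player's rate of improvement. So $T=T_2\circ T_1$ works. Both cutoffs can be supported arbitrarily close to $\gamma$. ∎

#### Transport of Boxes

**Lemma 5.** *Let $\mathcal B$ be a system contained in $M_\delta$, and let $0<\delta'<\delta$. There are a refinement $\mathcal B'$ and a diffeomorphism $\Phi$, compactly supported in $M_\delta\cap M^\circ$, such that $\Phi_*W$ is admissible and $\Phi(\mathcal B')$ is contained in $M_{\delta'}$. The volume of the support can be kept below that of $\bigcup\mathcal B$ plus any prescribed positive amount.*

*Proof.* Only finitely many boxes meet the compact set $M\setminus M_{\delta'}$. Call them *active*; the others are kept as they are. Enlarge each active box slightly in its coordinates. We require the enlarged cubes to lie in $M_\delta\cap M^\circ$ and to be disjoint from each other and from the kept boxes. By compactness there is $c>0$ such that $\partial_\tau+v$ is improving throughout the enlarged cubes, for every vector $v$ in the $y$-directions with $|v|\le c$.

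*Subdivision.* In each active box, cut $[-1,1]^{d-1}$ into cubes $Q$ of side $r$. Color them periodically with $m$ colors, where $m$ depends only on $d$, so that the closed balls of radius $3\sqrt d\,r$ about the centers of equally colored cubes are disjoint.

Assign to the colors disjoint closed intervals in $(-1,1)$. For each interval fix a smooth function $\lambda$ with values in $[0,1]$, supported in its interior and equal to $1$ on its middle third. These choices do not depend on $r$. Now take $r$ so small that $2\sqrt d\,r\max|\lambda'|\le c$ and the balls fit in the enlarged cube.

For a cube $Q$ with interval $I$, choose a marked point $q=(\tau_q,y_q)\in\Omega$ with $\tau_q$ in the open middle third of $I$ and $y_q\in Q$. Let $D$ be the closed ball of radius $2\sqrt d\,r$ about $y_q$. The cylinders $I\times D$ are pairwise disjoint. Call the two closed outer thirds of each cylinder its *ends*.

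For a small $\nu>0$, to be chosen last, replace the active box by the boxes
$$B_Q=[\tau_q-\nu,\tau_q+\nu]\times Q.$$
This defines the refinement $\mathcal B'$.

*Squeezing.* Let $h$ be a diffeomorphism that is radial about $y_q$, is the identity outside $D$, and contracts the ball of radius $\sqrt d\,r$ about $y_q$ by the factor $\nu$. Convex combinations of $h$ and the identity are again radial diffeomorphisms. On each cylinder put
$$\Psi(\tau,y)=\big(\tau,\;y+\lambda(\tau)(h(y)-y)\big),$$
and let $\Psi$ be the identity elsewhere. Then
$$d\Psi\,\partial_\tau=\partial_\tau+\lambda'(\tau)(h(y)-y),$$
and the last term has norm at most $c$. So $\Psi_*W$ is admissible for every $\nu$. Outside the ends it is a positive multiple of $W$. As $\nu\to0$, the set $\Psi(B_Q)$ shrinks to $q$.

*Sliding.* Call the ends and the kept boxes *obstacles*. They do not depend on $\nu$. They form a locally finite family of disjoint compact sets, each of which is a convex body in a chart.

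Let $U_0$ be the component of $M_\delta\cap\operatorname{int}X$ containing a marked point $q$. It remains connected when the obstacles are removed: a path meets finitely many of them, and can be rerouted around each in a thin collar.

The half-open segment from $q$ to a nearest point of $Z$ lies in $U_0$. Its part in $M_{\delta'}$ is connected and lies in no compact subset of $M$, so it is not covered by the obstacles. Hence $\Omega\cap U_0$, with the obstacles removed, is a connected open set that contains $q$ and meets $M_{\delta'}$.

Starting from $W$, apply Lemma 4 to the marked points one at a time, also avoiding the current positions of the other marked points. This gives a diffeomorphism $T$, independent of $\nu$ and supported away from the obstacles. It sends all marked points into $M_{\delta'}$, and $T_*W$ is admissible.

Put $\Phi=T\circ\Psi$. Near the ends, $T$ is the identity. Outside them, $\Psi_*W$ is a positive multiple of $W$. So $\Phi_*W$ is admissible. The kept boxes are fixed, and $\Phi(B_Q)\subset M_{\delta'}$ for small $\nu$. The support lies in the enlarged cubes together with the small supports from Lemma 4. ∎

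**Lemma 6.** *For every system $\mathcal B$ there is an injective local diffeomorphism $E:M\to M$ with these properties:*

1. *$E$ is the identity outside a subset of $M^\circ$ that is closed in $M$.*
2. *The pulled-back field $W'=(dE)^{-1}(W\circ E)$ is admissible.*
3. *If the $W$-trajectory of $E(z)$ crosses $\mathcal B$, then the $W'$-trajectory of $z$ tends to $Z$.*

*If $Z$ is a single point, the volume of $\{z:E(z)\ne z\}$ can be kept below that of $\bigcup\mathcal B$ plus any prescribed positive amount.*

*Proof.* Take $\delta_k\downarrow0$ with $\delta_0>\operatorname{diam}X$, and start from $W_0=W$ and $\mathcal B_0=\mathcal B$. Repeated use of Lemma 5 gives diffeomorphisms $\Phi_k$ compactly supported in $M_{\delta_k}\cap M^\circ$, admissible fields $W_{k+1}=(\Phi_k)_*W_k$, and systems $\mathcal B_{k+1}=\Phi_k(\mathcal B_k')$ contained in $M_{\delta_{k+1}}$.

Put $E_k=\Phi_0^{-1}\circ\dots\circ\Phi_{k-1}^{-1}$. At distance greater than $\delta_k$ from $Z$, we have $E_j=E_k$ for all $j\ge k$. So $E=\lim E_k$ is an injective local diffeomorphism, and locally $W'=W_k$ for large $k$. The supports of the $\Phi_k$ are locally finite in $M$. This proves properties 1 and 2.

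The sets $K_k=E_k(\bigcup\mathcal B_k)$ are closed in $M$ and decreasing, and each meets every fiber of $\mathcal B$. By compactness, $K=\bigcap_kK_k$ also meets every fiber. On the other hand, each $z\in M$ lies outside $M_{\delta_k}$ for large $k$, so $E(z)=E_k(z)\notin K_k$. Thus $E(M)\cap K=\emptyset$.

If the $W'$-trajectory of $z$ exists for all time, its image under $E$ is the whole $W$-trajectory of $E(z)$. That trajectory avoids $K$, so it does not cross $\mathcal B$. Under the hypothesis of property 3, the lifetime is therefore finite, and the trajectory tends to $Z$.

For the last assertion, take $\delta_1$ small and use the volume bound for $\Phi_0$. ∎

#### Intercepting the Trajectories

Consider two hypotheses on $W$.

- **(H1)** A trajectory starting in $M^\circ$ lies in $M^\circ$ for a dense set of times.
- **(H2)** A trajectory that never meets $M^\circ$ tends to $Z$.

**Lemma 7.** *(a) For compact $Q\subset M^\circ$, there is a finite system of arbitrarily small volume that is crossed by every trajectory starting in $Q$.*

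*(b) Under (H1) and (H2), there is a system crossed by every trajectory that meets $M^\circ$.*

*Proof.* A *gate* is a compact embedded $(d-1)$-cube in $M^\circ$ transverse to $W$. Passing through the relative interior of a gate at a positive time is an open condition on the starting point. We first choose gates, which may overlap. For (a), finitely many suffice by compactness.

For (b), let $Q_1,Q_2,\dots$ be compact sets with union $M^\circ$. Let $F_j$ be the compact set of points whose trajectories stay at distance at least $1/j$ from $Z$. At stage $j$ we add finitely many gates. Let $U_j$ be the open set of points whose trajectories pass, at a positive time, through the relative interior of a gate chosen so far. We maintain $F_j\cup Q_j\subset U_j$, starting with $U_0=\emptyset$.

Let $x\in(F_j\cup Q_j)\setminus U_{j-1}$. Its trajectory contains a point $y\in M^\circ$; for $x\in F_j$ this follows from (H2). If $j\ge2$, then $y\notin U_{j-1}$, so $y\notin F_{j-1}$. By (H1), the trajectory later visits $M^\circ\cap M_{1/(j-1)}$. Put a gate there, contained in that set. For $j=1$, any later point in $M^\circ$ will do. By compactness, finitely many such gates complete stage $j$. The gates of all stages accumulate only on $Z$.

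Next we make the gates disjoint, treating them one at a time. The trajectory through a point $x$ of the current gate meets the finitely many gates already treated only at isolated times. So a small transverse cube around $x$, in a slight extension of the current gate, misses them when moved by the flow for any time in some interval of small positive times. Cover the current gate by finitely many such cubes, and move them by distinct times from their intervals. For small times, the resulting gates are disjoint from each other and from the earlier ones.

Keeping the replacements of the $n$th gate within distance $1/n$ of it preserves local finiteness. Finally, flow each gate forward for a sufficiently short time. This gives a system, with arbitrarily small volume in case (a). ∎

**Lemma 8.** *Under (H1) and (H2), there is an admissible field $W'$ on $M$ all of whose trajectories tend to $Z$. It equals $W$ outside a subset of $M^\circ$ that is closed in $M$.*

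*Proof.* Apply Lemma 6 to the system of Lemma 7(b), and let $z\in M$. If the $W$-trajectory of $E(z)$ meets $M^\circ$, property 3 applies. Otherwise $E$ is the identity near that trajectory. By injectivity $z=E(z)$, and its $W$- and $W'$-trajectories coincide. They tend to $Z$ by (H2). ∎

### 3.4 Induction over the Faces

Now let $G$ be nondegenerate. For a set $I$ of players, let $V^I$ denote $V$ with the blocks outside $I$ set to zero.

For a face $Y=\prod_iY_i$ of $X$, let $C(Y)=\{i:Y_i=X_i\}$. Call $Y$ *principal* if all its other factors are vertices. A principal face with $C(Y)\neq\emptyset$ is the strategy space of a restriction. Let $\beta_Y$ be the product of the coordinates $x_{ia}$ that are positive on the relative interior of $Y$. It vanishes on every face that does not contain $Y$.

We seek an admissible field $V$ on $X\setminus\mathcal N$ with the following properties.

- **P1($Y$), for every face $Y$.** Let $\emptyset\ne I\subset C(Y)$, and consider a nontrivial integral arc of $V^I$ in the relative interior of $Y$. Suppose that, along the arc, all players in $I$ are unsatisfied and every other player is indifferent within her support. Then all players outside $I$ use pure strategies.
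- **P2($Y$), for every principal face $Y$.** There is $\eta>0$ such that every trajectory of $V^{C(Y)}$ in $Y\setminus\mathcal N$ either tends to $\mathcal N$ or reaches a point where some player outside $C(Y)$ has regret at least $\eta$.

Both properties depend only on the values of $V$ on $Y$.

**Lemma 9.** *Any admissible $V$ on $X\setminus\mathcal N$ can be changed, only where $\beta_Y>0$, into an admissible field satisfying P1($Y$).*

*Proof.* Put $\kappa_i=g_i\cdot V_i$. For $i\in C(Y)$, replace $V_i$ by $V_i+\kappa_i\beta_Y\xi_i$. Here $\xi_i$ is a polynomial map of degree at most $d$ with $|g_i\cdot\xi_i|<1$ on $X$. The new field $\widetilde V$ is admissible, since $\beta_Y=0$ whenever such a player is on the boundary of her simplex.

Let $\mathcal H$ be the finite set consisting of the payoff differences $u_j(a,x_{-j})-u_j(b,x_{-j})$ and their partial derivatives of all orders. Fix $I$ and $h\in\mathcal H$, and regard $W=\widetilde V^I$ as a derivation. Let $O$ be the open subset of the relative interior of $Y$ on which the players in $I$ are unsatisfied and $\nabla_{x_I}h\ne0$. We claim that
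$$(x,\xi)\longmapsto\big(Wh,\,W^2h,\dots,W^{d+1}h\big)(x),\qquad x\in O,$$
is a submersion.

Since $W(x)\ne0$, there is an affine function $\ell$ with $\ell(x)=0$ and $W\ell(x)=1$. Choose a vector $e$ in some block $i\in I$ with $\partial_eh(x)\ne0$. Vary $\xi_i$ in the direction $\ell^{k-1}e$. The first variation of $W^mh(x)$ is zero for $m<k$. For $m=k$ it is $(k-1)!\,\kappa_i\beta_Y\partial_eh(x)\ne0$. These variations form a nonsingular triangular matrix, which proves the claim.

The zero set thus has codimension $d+1>\dim O$, so its projection to the space of $\xi$ has measure zero. Choose $\xi$ outside these finitely many projections.

Suppose an arc violates P1($Y$). The blocks outside $I$ are constant along it. Some payoff difference $h_0$, within the support of a player outside $I$, is a nonzero polynomial in $x_I$ at these constant values. Otherwise, fixing all but one player of $I$ at pure strategies would contradict (N3).

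Now $h_0$ vanishes on the arc. Take the largest $k$ such that all its $x_I$-derivatives of order at most $k$ vanish identically on the arc. Some derivative $h$ of order $k$ then has $\nabla_{x_I}h\ne0$ at a point of the arc. That point lies in $O$, and all $W^mh$ vanish there. This contradicts the choice of $\xi$. ∎

**Lemma 10.** *Let $Y$ be principal. Suppose that an admissible $V$ satisfies P1 for all faces contained in $Y$, and P2 for all principal faces properly contained in $Y$. Then $V$ can be changed, only where $\beta_Y>0$, into an admissible field satisfying P1($Y$) and P2($Y$).*

*Proof.* Write $C=C(Y)$. The *outside regret* at a point is the largest regret of a player outside $C$, or zero if there is none.

If $C$ is empty, $Y$ is a point and P2 is immediate. If $|C|=1$, the free player has a unique best response by (N1); let $y\in Y$ be the resulting profile. Her payoff increases at a rate bounded below on compact subsets of $Y\setminus\{y\}$, so all trajectories converge to $y$. Either $y\in\mathcal N$ or the outside regret at $y$ is positive, and P2 follows.

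Let $|C|\ge2$. Choose $\eta>0$ no larger than the constants in P2 for the proper principal subfaces. By (N1), we may also require that every equilibrium of the restriction either belongs to $\mathcal N$ or has outside regret at least $\eta$. Put
$$Z=(\mathcal N\cap Y)\cup\{x\in Y:\text{the outside regret at }x\text{ is at least }\eta\}.$$
This closed set contains all equilibria of the restriction, and so is nonempty. We apply Section 3.3 to the restriction, with $M=Y\setminus Z$ and $W=V^C$.

*Verification of (H1) and (H2).* By Lemma 2(b), a trajectory eventually stays in the relative interior of a face $Y'\subset Y$, with the players of $C\setminus C(Y')$ satisfied and motionless.

Every later time interval has a subinterval on which the set $I$ of unsatisfied players in $C$ is constant: take a neighborhood of a time at which this set is largest. The set $I$ is nonempty, because $M$ contains no equilibrium of the restriction. Each player outside $I$ is pure or satisfied, and hence indifferent within her support. By P1($Y'$), all of them are pure. Therefore $Y'$ is principal and $I=C(Y')$.

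A trajectory starting in $M^\circ$ has $Y'=Y$ from the outset, which gives (H1).

Suppose a trajectory avoids $M^\circ$ and does not tend to $Z$. It exists for all time, $Y'\ne Y$, and its tail is a trajectory of $V^{C(Y')}$. By P2($Y'$), at some point of the tail a player outside $C(Y')$ has regret at least $\eta$. She is not in $C\setminus C(Y')$, so that point lies in $Z$, a contradiction. This gives (H2).

*The new field on $Y$.* Let $W'$ be given by Lemma 8. Take a smooth $\zeta:Y\to[0,1]$ that equals $1$ where the outside regret is at most $\eta/2$ and equals $0$ where it is at least $3\eta/4$. Then $\Delta=\zeta\,(W'-V^C)$ extends by zero to a smooth field on $Y\setminus\mathcal N$. Its support $K$ is closed in $Y\setminus\mathcal N$ and contained in $M^\circ$.

The field $V^C+\Delta$ is admissible for the restriction. Any of its trajectories whose outside regret stays below $\eta/2$ is a trajectory of $W'$. It tends to $Z$, and hence to $\mathcal N$. So P2($Y$) holds for this field with the constant $\eta/2$.

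*Extension to $X\setminus\mathcal N$.* Let $\pi:X\to Y$ reset the players outside $C$ to their pure strategies in $Y$. Let $U$ be the relatively open set of $x\in X\setminus\mathcal N$ with $\beta_Y(x)>0$, $\pi(x)\in M^\circ$, and
$$g_i(x)\cdot V_i(x)>0,\qquad g_i(x)\cdot\big(V_i(x)+\Delta_i(\pi x)\big)>0\qquad(i\in C).$$
It contains $K$. Take a smooth $\chi:X\setminus\mathcal N\to[0,1]$ that equals $1$ on $K$ and has support in $U$. Replace $V$ by $V+\chi\,(\Delta\circ\pi)$. On $U$ the players of $C$ are completely mixed and unsatisfied, so the new field is admissible. On $Y$ it equals $V+\Delta$.

Finally, an arc violating P1($Y$) would have a satisfied player in $C$ throughout. It would lie outside $M^\circ$, where nothing on $Y$ has changed. So P1($Y$) is preserved. ∎

*Proof of Theorem 1.* Start from Lemma 2(a), and process the faces in order of nondecreasing dimension. At each face apply Lemma 9, followed by Lemma 10 if the face is principal. The changes made at $Y$ vanish on all earlier faces, since none of them contains $Y$.

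At the end, P2($X$) says that every trajectory in $X\setminus\mathcal N$ tends to $\mathcal N$. As $\mathcal N$ is finite, each converges to a single equilibrium. Lemma 2(c) makes the field smooth and admissible on all of $X$ without changing these orbits. The last assertion follows from Lemma 1. ∎

### 3.5 The Limit of a Prior, and Perturbations

*Proof of Theorem 2.* Let $W$ be the admissible field just constructed, and take $Z=\{x^*\}$. Since $M^\circ$ has full measure, there is a compact $Q\subset M^\circ$ with $\mu(Q)>1-\epsilon/2$.

Apply Lemmas 7(a) and 6. By absolute continuity, we can make the volumes so small that $\mu\{z:E(z)\ne z\}<\epsilon/2$. Every $z\in Q$ with $E(z)=z$ tends to $x^*$ under $W'$, and these points have measure at least $1-\epsilon$.

It remains to check that every $W'$-trajectory $z(t)$ converges. If its lifetime is finite, it tends to $x^*$. Otherwise $E(z(t))$ is a $W$-trajectory, and converges to some $y\in\mathcal N$.

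If $y\ne x^*$, then $E$ is the identity near $y$, so $z(t)\to y$ by injectivity. If $y=x^*$, continuity of $E:M\to M$ shows that $z(t)$ has no accumulation point in $M$, so $z(t)\to x^*$. Lemma 2(c) completes the proof. ∎

Although we do not obtain Lyapunov stability, a time-average form of convergence survives small errors.

**Corollary 1.** *Let $V$ be as in Theorem 1. For every $\epsilon>0$ there is $\delta>0$ such that every absolutely continuous path in $X$ with $|\dot x-V(x)|\le\delta$ almost everywhere satisfies*
$$\limsup_{T\to\infty}\frac1T\int_0^T\operatorname{dist}(x(t),\mathcal N)\,dt\le\epsilon.$$

*Proof.* Each starting point has a time $T\ge1$ at which the unperturbed average is below $\epsilon/2$, and the same time works nearby. By compactness, finitely many times serve all of $X$. By Grönwall's inequality, for small $\delta$ a perturbed path stays within $\epsilon/2$ of the unperturbed one over any of these times. Cut the perturbed path into consecutive blocks of the corresponding lengths. The average on each block is below $\epsilon$. ∎

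## 4 Some Interesting Games

### 4.1 Two $3\times3$ Games

**Shapley's game.** Index the strategies modulo 3. At $(k,l)$, player 1 receives $1$ if $l=k$, player 2 receives $1$ if $l=k+1$, and all other payoffs are zero. Best responses to pure strategies are unique, and the only equilibrium is uniform play. No player has two strategies that always give her equal payoffs, which is (N3) for two players. Finally,
$$A_1=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad A_2=\begin{pmatrix}-1&1\\-2&-1\end{pmatrix}.$$
The game is therefore nondegenerate. The classical example of cycling has a smooth improving dynamics that converges to its equilibrium from every profile.

**A game with two sinks.** The first example in [8] is
$$\begin{pmatrix}2,1&1,2&0,0\\1,2&2,1&0,0\\0,0&0,0&1,1\end{pmatrix}.$$
Its sink equilibria are the upper-left four-cycle and the profile $(3,3)$. Every Nash equilibrium weights each player's first two strategies equally. This leaves three equilibria, in which both players use $(0,0,1)$, both use $(\frac12,\frac12,0)$, or both use $(\frac15,\frac15,\frac35)$.

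Dropping the third strategy gives $A_1=\left(\begin{smallmatrix}3&2\\2&3\end{smallmatrix}\right)$ and $A_2=\left(\begin{smallmatrix}2&3\\3&2\end{smallmatrix}\right)$, and the game is nondegenerate. By Theorem 2, some improving dynamics sends at least 99% of the uniform prior to the completely mixed equilibrium, which is supported in neither sink.

### 4.2 A $2\times2\times2\times2$ Game with No Convergent Improving Dynamics

**Theorem 3.** *There is a nonempty open set of four-player games, with two strategies per player, each of which has the following property. Some compact set $K\subset X$ with nonempty interior contains no Nash equilibrium and is forward invariant under every improving dynamics.*

*Proof.* Let $x_i\in[0,1]$. Define $r_k$ for all integers $k$ by $r_i=x_i$ for $i=1,\dots,4$ and $r_{k+4}=1-r_k$. Thus $r_k$ is controlled by player $k$, read modulo 4. Write $f_k(r_{k-3},r_{k-2},r_{k-1})$ for her gain per unit *decrease* of $r_k$.

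In the base game, every $f_k$ equals
$$f(a,b,c)=1+49a-51b+200\,(ab+bc+ca-2abc-c).$$
This is consistent because $f(1-a,1-b,1-c)=-f(a,b,c)$. It is realized by $u_i=-x_if(r_{i-3},r_{i-2},r_{i-1})$.

With $\delta=1/100$, the following inequalities hold on $[0,1]^3$.

1. $\partial_af>0$ everywhere, $\partial_bf<0$ if $a,c\le\delta$, and $\partial_cf<0$ if $a,b\le\delta$.
2. $f(a,b,0)>0$ if $b\le\delta$, and $f(a,b,\delta)<0$ if $a,b\le\delta$.
3. $f(a,b,c)<0$ if $a\le\delta$ and $c\ge1-\delta$.

Item 1 follows by differentiation. In item 2 the extreme values are $f(0,\delta,0)=0.49$ and $f(\delta,0,\delta)=-0.49$. For item 3 it suffices to check $b=0$ and $b=1$, where $f$ equals $1+49a-200c(1-a)$ and $-50+49a+200a(1-c)$.

These are strict inequalities on compact sets, so they hold for all $f_k$ in every nearby game. Fix such a game.

Let $K_k$ be the set of profiles for which there is a sequence $(\ell_j)_{j<k}$ in $[0,\delta]$ with
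$$r_j\le\ell_j\quad(j=k-3,\,k-2,\,k-1),\qquad f_j(\ell_{j-3},\ell_{j-2},\ell_{j-1})\ge0\quad(j\le k).$$
The set $K_k$ is compact, being a projection of a compact set. It places no constraint on player $k$. A small positive constant sequence shows that it has nonempty interior. Since $K_{k+8}=K_k$, the union $K=\bigcup_kK_k$ is compact.

*The set $K$ is closed under unilateral moves that do not lower the mover's payoff.* Let $x\in K_k$. A move by player $k$, or a decrease of $r_{k-3}$, $r_{k-2}$ or $r_{k-1}$, stays in $K_k$. Three cases remain.

- *Increasing $r_{k-2}$* decreases $r_{k+2}$. This requires $f_{k+2}(r_{k-1},r_k,1-r_{k-3})\ge0$, which item 3 forbids.

- *Increasing $r_{k-3}$* requires $f_{k+1}(r_{k-2},r_{k-1},r_k)\ge0$. Items 1 and 2 give $r_k\le\delta$. Lower $\ell_{k-1}$ to $r_{k-1}$, and append $\ell_k=r_k$. By item 1, the inequalities for $j=k$ and $j=k+1$ hold. So $x\in K_{k+1}$, which does not constrain the mover.

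- *Increasing $r_{k-1}$* requires $f_{k-1}(r_{k-4},r_{k-3},r_{k-2})\le0$. By item 1,
$$f_{k-1}(\ell_{k-4},r_{k-3},r_{k-2})\ge f_{k-1}(\ell_{k-4},\ell_{k-3},\ell_{k-2})\ge0.$$
Hence $r_{k-4}\le\ell_{k-4}$. Deleting $\ell_{k-1}$ shows that $x\in K_{k-1}$, which does not constrain the mover.

For an improving dynamics $V$, the flow of each one-player field $V^{\{i\}}$ makes only such moves, and so preserves $K$. By the Lie–Trotter product formula, the flow of $V$ is a limit of compositions of these flows. It therefore preserves the closed set $K$.

*The set $K$ contains no equilibrium.* At an equilibrium in $K_k$, item 3 forces $r_{k+2}=1$, that is, $r_{k-2}=0$. The first part of item 2 then forces $r_{k-1}=0$, $r_k=0$ and $r_{k+1}=0$ in turn. But $r_{k+1}=1-r_{k-3}\ge1-\delta$, a contradiction. ∎

Duplicating one strategy of each player gives a degenerate game with three strategies each. The same argument applies to the preimage of $K$ under merging the duplicates. So some genericity assumption is also necessary in Theorem 1.

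## 5 Discussion and Open Questions

In a typical game with at least three strategies per player, the requirement that players improve neither forces cycling nor selects among the equilibria. For these games, the limit distribution of [8] therefore depends on features of the dynamics beyond improvement. With two strategies per player, incentives alone can keep play away from equilibrium forever.

We leave three questions open.

- Our trajectories may start near an equilibrium and make a long excursion before converging. Does every nondegenerate game have an improving dynamics whose chain recurrent set is exactly $\mathcal N$? That is the stronger notion of convergence used in [13], and we have not proved it.
- The construction uses the location of the equilibria and gives no bound on the convergence time. How slow, or how hard to evaluate, must a convergent improving dynamics be?
- Which two-strategy games admit a convergent improving dynamics? In particular, is a closed set as in Theorem 3, free of equilibria and closed under better responses, the only obstruction?
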